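# Empirical de-Poissonization of dense population activity: sharp limits for the bin width

Claude

*Autonomous unpublished manuscript*

**Abstract:** A compound Poisson process with positive integer jumps is observed through its counts in $L$ bins of width $h$. The available nonparametric guarantees for recovering its jump rates allow at most order $\log L$ jumps per bin. We find the exact limits under moment restrictions on the jump measure. With a bounded second moment, the rates can be estimated uniformly consistently if and only if $h=o(\log^3L)$. For $\log L\ll h\ll\log^3L$ the minimax error is $\exp\{-(\kappa+o(1))(\log^3L/h)^{1/2}\}$, where $\kappa$ is given by an obstacle problem. With a bounded moment of order $p<2$ the condition is $h=o(\log^{1+p}L)$. The cubic threshold persists for tails $\exp(-k^\alpha)$ with $\alpha<1/2$, and at $\alpha=1/2$ it changes to $\log h=o(\log L)$. One estimator, which uses no knowledge of the tails, attains all these limits. For a known number $N$ of neurons the optimal rate is $(h^{N-2}/L)^{1/2}$, with a normal limit law.

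## 1. Introduction

Synchronous firing in groups of neurons leaves a trace in the spike count of the whole population. Ehm, Staude and Rotter [11] showed how to extract it. They model the summed activity as a compound Poisson process, in which $\nu_k$ is the rate of events involving exactly $k$ neurons, and they estimate these rates by Fourier inversion of the logarithm of the empirical characteristic function. Their analysis of consistency and asymptotic normality singles out the mean number of events per bin as the critical quantity. In a large or very active population this number is large. We ask how large it can be before every method fails.

The model is as follows. A jump measure is a sequence $\nu=(\nu_k)_{k\ge1}$ of nonnegative rates with $\nu_+=\sum_k\nu_k<\infty$. The bin counts $Z_1,\dots,Z_L$ are independent, with law $P_\nu$, distribution function $F_\nu$, and generating function

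$$\phi_\nu(z)=e^{-h\psi_\nu(z)},\qquad \psi_\nu(z)=\sum_k\nu_k(1-z^k)\qquad(|z|\le1).\tag{1.1}$$

A *weight* is a nondecreasing function $W:[1,\infty)\to[1,\infty)$. It defines the class

$$\mathcal N_W=\Big\{\nu:\ \sum_kW(k)\nu_k\le1\Big\}.\tag{1.2}$$

Since $P_\nu$ depends only on $h\nu$, the bound 1 merely fixes the unit of time. Thus $h$ measures the activity per bin, and we assume $h\ge1$ throughout.

**Problem:** Find all sequences $h=h(L)$ for which the rates can be estimated consistently, uniformly over $\mathcal N_W$, and determine the attainable accuracy.

Conditions (C0) and (C1) of [11] imply $e^{2h\nu_+}=o(L)$, so they confine $h\nu_+$ below $\frac12\log L$. For fixed $h$, integer jumps are also treated by Buchmann and Grübel [4], [5] and by Gugushvili et al. [12]. The closest results for growing $h$ concern jump densities on the line. Duval and Kappus [10] obtain consistency up to about $\frac14\log L$ jumps per bin, and Coca [6] likewise reaches a small multiple of $\log L$. Duval [9] proves impossibility when $h$ grows like a power of the observation length. This leaves a gap between logarithmic and polynomial growth. We close it for the model (1.1), by conditions that are both necessary and sufficient.

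Our estimates pass the logarithmic barrier because the jumps are positive. This makes $\psi_\nu$ analytic in the unit disc, so that its values near $z=1$ control its coefficients. Inequalities of this kind are due to Borwein and Erdélyi [2]. They were applied to trace reconstruction by De et al. [7] and Nazarov and Peres [14], and to population recovery by De et al. [8] and Polyanskiy et al. [15]. Those papers treat known linear channels and find a cube root in the logarithm of the sample complexity, up to constant factors. Our cubic threshold has the same origin. Here, however, the blurring is produced by the unknown measure itself, and we also determine the leading constant and the role of the tails.

Section 2 defines the estimator and Section 3 states the results. Section 4 proves the upper bounds, and Section 5 reduces the lower bounds to testing problems. Section 6 is a discussion. The main lower bound is constructed in Appendix A, and the exact constant is obtained in Appendix B.

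## 2. Estimating the rates $\nu_n$ — a minimum distance proposal

The inversion formulae (4.8) of [11] divide by the proportion of empty bins. If $h\nu_+-\log L\to\infty$, then with probability tending to one there is no empty bin. We therefore fit the whole distribution of the counts, by the minimum distance method of Wolfowitz [18]. Put

$$d(F,G)=\sup_x\big|\sqrt{F(x)}-\sqrt{G(x)}\big|,$$

and let $\widehat F$ be the empirical distribution function. Enumerate the finitely supported jump measures with rational entries. Let $\widetilde\nu$ be the first one for which $d(F_{\widetilde\nu},\widehat F)$ is within $1/L$ of the infimum over the list. No weight enters this definition.

We write

$$\ell=\log L,\qquad\delta=4\sqrt{\ell/L}.$$

Unless stated otherwise, limits are taken as $L\to\infty$ and inequalities are asserted for large $L$. The letters $c,C$ denote positive constants that do not depend on $h$, $L$ or $\nu$.

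**Lemma 1.** *For every $\nu$ and $h$, we have $d(F_{\widetilde\nu},F_\nu)\le\delta$ with probability at least $1-2/L$.*

*Proof.* Represent $\widehat F$ as $\widehat G\circ F_\nu$, where $\widehat G$ is the empirical distribution function of $L$ uniform variables. The Kullback–Leibler divergence between Bernoulli laws with parameters $s,t$ is at least $(\sqrt s-\sqrt t)^2$. By Chernoff's bound, $|\widehat G(t)^{1/2}-t^{1/2}|>\sqrt{2\ell/L}$ therefore has probability at most $2L^{-2}$. A union bound over $t=j/L$ and monotonicity give $d(\widehat F,F_\nu)\le(\sqrt{2\ell}+1)/\sqrt L$ with probability at least $1-2/L$.

Since $\|P_\mu-P_\nu\|_1\le2h\|\mu-\nu\|_1$, the infimum over the list is at most $d(\widehat F,F_\nu)$. The triangle inequality finishes the proof. ∎

## 3. Asymptotics

Fix $n\ge1$. Let

$$R_n=\inf_{\widehat\nu_n}\ \sup_{\nu\in\mathcal N_W}E_\nu\big(|\widehat\nu_n-\nu_n|\wedge1\big)$$

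be the minimax risk, and let $\widetilde R_n$ be the corresponding supremum for $\widetilde\nu_n$. Each risk is continuous in $\nu$ for the norm $\|\cdot\|_1$. Hence nothing changes if, as in [11], the support of $\nu$ is required to be finite but its size is unknown.

Put $I(W)=\int_1^\infty x^{-3/2}\log W(x)\,dx$. We consider three types of weights, each with its own condition on the bin width.

| Type | Weight | Condition |
|---|---|---|
| (W1) | $W(x)=x^p$, $0<p<2$ | $h=o(\ell^{1+p})$ |
| (W2) | $W(x)\ge x^2$, $I(W)<\infty$ | $h=o(\ell^3)$ |
| (W3) | $W(x)\ge x^2$, $I(W)=\infty$, $\log W$ convex in $\log x$ | $\log h=o(\ell)$ |

**Theorem 1.** *Let $W$ be of one of these types. If the corresponding condition holds, then*

$$\sup_{\nu\in\mathcal N_W}E_\nu\big(\|\widetilde\nu-\nu\|_1\wedge1\big)\to0.$$

*If it fails, then $\limsup R_n>0$ for every $n\ge1$.*

The first statement covers all tail sums $\rho_m=\sum_{k\ge m}\nu_k$ at once. The second says that beyond the threshold not even one rate can be estimated uniformly consistently.

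Among weights $W\ge x^2$ with the stated convexity, only two thresholds occur. For example, $W(x)=x^2\exp(x^\alpha)$ is of type (W2) if $0<\alpha<1/2$ and of type (W3) if $\alpha\ge1/2$.

To describe the accuracy, put $p=2$ under (W2), and let

$$\tau=\ell\,(\ell/h)^{1/p}.$$

Let $g^*$ be the least superharmonic majorant of $g(\zeta)=(1-|\zeta|^2)_+$ in the half-plane $\mathbb H=\{\Re\zeta>0\}$, and put

$$\kappa=\tfrac14\lim_{x\to+\infty}x\,g^*(x).\tag{3.1}$$

Appendix B shows that the limit exists and that $1/(3\pi)\le\kappa\le25/128$.

**Theorem 2.** *Suppose that $h/\ell\to\infty$.*

*(a) Under (W1) or (W2), with constants depending only on $W$ and $n$,*

$$ce^{-C\tau}\le R_n\le\widetilde R_n\le Ce^{-c\tau}.$$

*(b) If $W(x)=x^s$ with $s\ge2$, and $h=o(\ell^3)$, then*

$$\log R_n\sim\log\widetilde R_n\sim-\kappa\sqrt{\ell^3/h}.$$

In [11] the bin width stays bounded while the rates may grow, and errors are measured in absolute terms. For a fixed bin width, part (b) gives a critical constant in that formulation too.

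**Corollary.** *Let $h$ be fixed. Consider the class $\sum k^2\nu_k\le V$, where $hV\sim A\,\ell^3/(\log\ell)^2$ with $A>0$. The minimax value of $E|\widehat\nu_n-\nu_n|$ tends to $0$ if $A<\kappa^2/9$, and to $\infty$ if $A>\kappa^2/9$.*

Indeed, estimates may be projected onto $[0,V]$, so this value is $V$ times $R_n$ at bin width $hV$. It therefore equals $\ell^{3-\kappa/\sqrt A+o(1)}$.

Finally, suppose that the number $N\ge2$ of neurons is fixed and known. The $j$-th cumulant of a bin count is $hm_j$, where $m_j=\sum k^j\nu_k$. This relation also underlies the tests of Staude et al. [17]. Let $h\widehat m_j$ be the $j$-th cumulant of $\widehat F$. For $1\le n\le N$, let $\sum_{j=1}^Nc_{nj}x^j$ be the polynomial equal to 1 at $n$ and to 0 at the other points of $\{0,\dots,N\}$. Put $\check\nu_n=\sum_jc_{nj}\widehat m_j$.

**Theorem 3.** *Over the jump measures on $\{1,\dots,N\}$ with $\nu_+\le1$, the minimax risk for each $\nu_n$ is of exact order $1\wedge(h^{N-2}/L)^{1/2}$, and $\check\nu_n$ attains it. If $\nu\ne0$ is fixed and $h,L\to\infty$ in any manner, then in distribution*

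$$\Big(\frac L{h^{N-2}}\Big)^{1/2}(\check\nu_n-\nu_n)_{n\le N}\ \longrightarrow\ \Big(\frac{m_2^N}{N!}\Big)^{1/2}\Big((-1)^{N-n}\binom Nn\Big)_{n\le N}\,\xi,$$

*where $\xi$ is a single standard normal variable.*

## 4. Connection with analytic continuation

By Lemma 1, the upper bounds for $\widetilde\nu$ reduce to a deterministic question. In Sections 4.1, 4.2 and B.2 we take $\nu\in\mathcal N_W$ and an *arbitrary* jump measure $\mu$ with $d(F_\mu,F_\nu)\le\delta$, and we bound $\mu-\nu$.

We use four elementary facts. First, $\phi_\nu(z)=(1-z)\sum_{x\ge0}F_\nu(x)z^x$ for $|z|<1$, so

$$|\phi_\mu(z)-\phi_\nu(z)|\le\delta|1-z|\sum_x|z|^x\Big(\sqrt{F_\mu(x)}+\sqrt{F_\nu(x)}\Big)\le2\delta\frac{|1-z|}{1-|z|}.\tag{4.1}$$

Second,

$$D_\nu(z):=\sum_k\nu_k|1-z^k|^2=2\Re\psi_\nu(z)-\psi_\nu(|z|^2).\tag{4.2}$$

Third, suppose that $|\phi_\mu/\phi_\nu-1|\le1/2$ on a connected subset of the disc containing a real point. Then $h(\psi_\nu-\psi_\mu)$ is the principal logarithm of $\phi_\mu/\phi_\nu$ at that point, and by continuity on the whole set. On that set, therefore,

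$$|\psi_\mu-\psi_\nu|\le2|\phi_\mu/\phi_\nu-1|.\tag{4.3}$$

Fourth, put $q=(\psi_\mu-\psi_\nu)/(1+\psi_\mu)$. We have $\Re\psi_\mu\ge0$, $|\psi_\nu|\le2$, and $\psi_\mu-\psi_\nu=q(1+\psi_\nu)/(1-q)$. Hence

$$|q|\le3\wedge|\psi_\mu-\psi_\nu|,\qquad\text{and}\qquad|\psi_\mu-\psi_\nu|\le6|q|\ \text{ where }|q|\le\tfrac12.\tag{4.4}$$

Working with $q$ removes the need for any prior bound on $\mu$.

**4.1. Weights of types (W1) and (W2).** We may assume $h\le\ell^3$, since otherwise $\tau\le1$ and there is nothing to prove. Put

$$\eta=\ell^{-10/(p\wedge1)},\qquad r=1-\eta,\qquad w=1\wedge\tfrac12\big(\ell/(20h)\big)^{1/p}.$$

Then $\eta\le w$ and $h\psi_\nu(r^2)\le h(2\eta)^{p\wedge1}\to0$. Also $|1-z^k|^2\le4(k|1-z|)^p$, so $D_\nu(z)\le4|1-z|^p$.

On the arc $z=re^{i\theta}$, $|\theta|\le w$, we have $|1-z|\le2w$, and (4.2) gives $|\phi_\nu(z)|\ge\frac12L^{-1/10}$. By (4.1), (4.3) and (4.4), $|q|\le L^{-1/4}$ on this arc.

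Seen from any point with $|z|\le1/2$, the arc has harmonic measure at least $cw$ in the disc of radius $r$. Since $\log|q/3|$ is subharmonic and nonpositive, $|q(z)|\le3e^{-cw\ell}$ for $|z|\le1/2$. Now $w\ell\asymp\tau\wedge\ell$. Once this quantity exceeds a constant, (4.4) and Cauchy's inequality yield

$$|\mu_+-\nu_+|\le Ce^{-c(\tau\wedge\ell)},\qquad|\mu_k-\nu_k|\le C2^ke^{-c(\tau\wedge\ell)}\quad(k\ge1).\tag{4.5}$$

Together with Lemma 1, this proves the upper bound in Theorem 2(a). Moreover, for every $M$,

$$\|\mu-\nu\|_1\le|\mu_+-\nu_+|+2\sum_{k\le M}|\mu_k-\nu_k|+2M^{-p}.$$

The condition in Theorem 1 is equivalent to $\tau\to\infty$, so its sufficiency follows.

**4.2. Weights of type (W3).** Convexity and $I(W)=\infty$ force $W$ to grow faster than every power. We first show that for $\nu\in\mathcal N_W$ the measure $(k\nu_k)$ is determined by its moments.

For $j\ge1$, let $x_j$ maximize $x^{j+1}/W(x)$ on $[1,\infty)$. The $j$-th moment $M_j$ of $(k\nu_k)$ satisfies $M_j\le x_j^{j+1}/W(x_j)\le x_j^j$. The slope of $\log W$ with respect to $\log x$ is at most $j+1$ for $x<x_j$. It is thus at most $2+\#\{j:x_j\le x\}$, and

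$$\log W(x)\le\log W(1)+2\log x+\sum_j\log^+(x/x_j).$$

Integration gives $I(W)\le C+4\sum_jx_j^{-1/2}$. Hence $\sum_jM_j^{-1/(2j)}=\infty$. By Carleman's theorem, this implies that no other measure on $[0,\infty)$ has the same moments (Schmüdgen [16, Theorem 2.7]).

Now let $\log h=o(\ell)$, and take any sequence of pairs $(\mu,\nu)$ as above, indexed by $L$. It suffices to show that every subsequence has a further subsequence along which $\|\mu-\nu\|_1\to0$. We may thus assume that $\sum_kk^j|\nu_k-\nu_k^*|\to0$ for all $j\ge0$ and some $\nu^*\in\mathcal N_W$.

Put $\eta=1/(h\ell)=L^{-o(1)}$ and $r=1-\eta$. On the disc $|z-r|\le\eta/2$ we have $h|\psi_\nu(z)|\le h|1-z|\to0$. So (4.1) and (4.3) give $\psi_\mu-\psi_\nu=O(\delta)$ there. By Cauchy's inequality, for each $j\ge1$,

$$\sum_kk(k-1)\cdots(k-j+1)\,r^{k-j}(\mu_k-\nu_k)=O(\delta\eta^{-j})\to0.$$

All moments of $(kr^k\mu_k)$ therefore converge to those of $(k\nu_k^*)$. By determinacy, $\mu_k\to\nu^*_k$ for every $k$. Finally,

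$$\sum_{k\ge M}\mu_k\le\frac{\psi_\mu(r)}{1-r^M}\le\frac{\eta+O(\delta)}{1-r^M}\to\frac1M.$$

Thus $\|\mu-\nu^*\|_1\to0$. This completes the sufficiency part of Theorem 1.

**4.3. A known number of neurons.** The centered variables $Y_l=(Z_l-hm_1)/\sqrt h$ have cumulants $h^{1-j/2}m_j$ for $j\ge2$. Their moments of each order are thus uniformly bounded. If $e_j$ is the error of their $j$-th empirical cumulant, then

$$\check\nu_n-\nu_n=\sum_{j=1}^Nc_{nj}h^{j/2-1}e_j,\qquad c_{nN}=\frac{(-1)^{N-n}}{n!\,(N-n)!}.$$

Cumulants are polynomials in moments, so $E|e_j|\le CL^{-1/2}$. This is the upper bound of Theorem 3.

As $h\to\infty$, the term $j=N$ dominates, and the moments of $Y_l$ tend to those of a normal law with variance $m_2$. By Lyapunov's theorem and the delta method, $\sqrt L\,e_N$ has the same limit as for a sample from that normal law. The influence function there is the coefficient of $t^N/N!$ in $\exp(ty-m_2t^2/2)$. This is a Hermite polynomial with variance $N!\,m_2^N$, and the limit law follows.

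## 5. Tests

The lower bounds come from pairs of jump measures that no test separates. We identify a summable sequence $(u_k)_{k\ge0}$ with its generating function $u(z)$. We write $u^\pm$ for the positive and negative parts of $(u_k)_{k\ge1}$.

**Lemma 2.** *Let $\nu^0$ be a jump measure with $\nu_1^0>0$. Let $u$ be real, with $u(1)=0$ and $\sum_{k\ge1}W(k)(\nu_k^0+|u_k|)\le1$. Put $P^0=P_{\nu^0}$ and $f=u*P^0$. Suppose that*

$$hL\|f\|_1\le1\qquad\text{or}\qquad h^2L\sum_x\frac{f(x)^2}{P^0(x)}\le1.\tag{5.1}$$

*Then the two error probabilities of any test between $\nu^0+u^-$ and $\nu^0+u^+$ add up to at least $1/2$. Every estimate of $\nu_n$ has risk at least $|u_n|/4$ at one of these two measures.*

*Proof.* For $0\le t\le1$, let $P_t$ be the count law for $\nu^0+(1-t)u^-+tu^+$. Then $P_t=P^0*Q_t$ for a probability law $Q_t$. By (1.1) and $u(1)=0$, the derivative in $t$ is $\dot P_t=h\,f*Q_t$. Hence $\|\dot P_t\|_1\le h\|f\|_1$. The Cauchy–Schwarz inequality gives $(f*Q_t)^2\le((f^2/P^0)*Q_t)\,P_t$, so

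$$\sum_x\dot P_t(x)^2/P_t(x)\le h^2\sum_xf(x)^2/P^0(x).$$

The norm $\|\partial_tP_t^{\otimes L}\|_1$ is the mean absolute value of a sum of $L$ independent centered scores. It is bounded both by $L\|\dot P_t\|_1$ and by $(L\sum\dot P_t^2/P_t)^{1/2}$. Integration in $t$ gives $\|P_1^{\otimes L}-P_0^{\otimes L}\|_1\le1$. Thus the minimum of the two product laws has mass at least $1/2$, which implies both assertions. ∎

Let $\pi_\lambda$ be the Poisson law with mean $\lambda$. Then $(z-1)^m*\pi_\lambda=\partial_\lambda^m\pi_\lambda$. Differentiating the identity $\sum_x\pi_{\lambda+s}(x)\pi_{\lambda+t}(x)/\pi_\lambda(x)=e^{st/\lambda}$ gives the classical Charlier relation

$$\|(z-1)^m*\pi_\lambda\|_1^2\le\sum_x\frac{(\partial_\lambda^m\pi_\lambda(x))^2}{\pi_\lambda(x)}=\frac{m!}{\lambda^m}.\tag{5.2}$$

As a first application, let $\nu^0$ have mass $1/(2W(1))$ at 1, and take

$$u(z)=\epsilon(z-1)^N,\qquad\epsilon=c\big(1\wedge(h^{N-2}/L)^{1/2}\big).$$

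For small $c=c(W,N)$, relation (5.2) verifies the second condition in (5.1). Both hypotheses are supported on $\{1,\dots,N\}$, and the risk is at least $\epsilon/4$ for $n\le N$. With $W\equiv1$ this completes the proof of Theorem 3.

It also proves necessity under (W3). If $\log h\ne o(\ell)$, then $h\ge L^\gamma$ along a subsequence for some $\gamma>0$, and we choose $N\ge\max(n,2+1/\gamma)$.

Under (W1) or (W2), failure of the condition means that $\tau$ is bounded along a subsequence, on which $h/\ell\to\infty$. Necessity then follows from the lower bound in Theorem 2(a), proved in Appendix A.

## 6. Discussion

The logarithmic restriction in [11] is not intrinsic to the model once a moment of the jump measure is bounded. With a bounded second moment and $h$ large, accuracy $\epsilon$ is reached when $\log L$ is of order $h^{1/3}\log^{2/3}(1/\epsilon)$. A procedure that needs an empty bin requires $\log L$ of order $h$.

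The change of threshold at $I(W)=\infty$ has a simple meaning. When $\log h=o(\log L)$, the data reveal every fixed moment of $\nu$ of positive integer order. Under (W3) these moments determine $\nu$. Under (W2) they need not, and the further information in the counts ceases to suffice at $h\asymp\log^3L$.

The results describe what the data contain, and some questions remain open. We have not given an efficient algorithm or a limit law for $\widetilde\nu$, nor studied its behavior at experimental sample sizes. We have not determined the rate of convergence under (W3), and we know no closed form for $\kappa$.

## Appendix A: Sharpness of the thresholds

We prove the lower bound in Theorem 2(a). Note that $I(W)<\infty$ under both (W1) and (W2). We need a perturbation $u$ with bounded weighted norm, a zero of high order at 1, and a large coefficient $u_n$. Alternating masses on the squares were used to produce such zeros by Borwein et al. [3]. We combine them with the product construction of Ingham [13] and a Poissonization.

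**A.1. A rapidly decaying characteristic function.** Let $\Pi_y$ be a Poisson variable with mean $y$, and put $\overline W(y)=E\,W(n+\Pi_y)$. This function is nondecreasing. Monotonicity of $W$ gives $\log W(x)\le\frac12I(W)\sqrt x$, so $W(n+k)\le Ce^k$. Since $e^2-1<7$,

$$\overline W(y)\le W(n+7y)+C\,Ee^{2\Pi_y-7y}\le W(n+7y)+C.$$

Thus the nondecreasing function $\Theta(x)=\log[(1+x^2)\overline W(x^2)]$ satisfies $\int_1^\infty\Theta(x)x^{-2}dx<\infty$.

Put $n_i=\lceil\Theta(2^{i+1})\rceil$. Then $\sum n_i2^{-i}<\infty$, and we choose $i_0$ with $e\sum_{i\ge i_0}n_i2^{-i}\le1$. With $\operatorname{sinc}x=(\sin x)/x$, the product

$$\beta_0(x)=\prod_{i\ge i_0}\operatorname{sinc}(e2^{-i}x)^{n_i}$$

is the characteristic function of a symmetric law on $[-1,1]$. If $2^i\le|x|<2^{i+1}$ and $i\ge i_0$, then $|\beta_0(x)|\le e^{-n_i}\le e^{-\Theta(|x|)}$. We can therefore define a constant $c_0>0$ by

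$$c_0\sum_{j\in\mathbb Z}|\beta_0(j)|\,\overline W(j^2)=\tfrac12.\tag{A.1}$$

**A.2. The perturbation.**

**Lemma 3.** *For every integer $m\ge1$ and every real $K\ge1$ there is a real sequence $u(z)=(z-1)^mb(z)$ with $u_0=0$ and*

$$\sum_{k\ge1}W(k)|u_k|\le\tfrac12,\qquad u_n\ge c_0e^{-7K},\qquad\|b\|_1\le\frac{(4m^2/K)^m}{m!}.$$

*Proof.* The function $\beta(x)=\beta_0(x)\operatorname{sinc}(x/(2m))^{2m}$ is the characteristic function of a symmetric variable $X$ with $|X|\le2$. Put

$$u(z)=c_0z^n\sum_{j\in\mathbb Z}(-1)^j\beta(j)\,e^{(z-1)j^2/K}.$$

This is a signed mixture of shifted Poisson laws. The first bound follows from (A.1), since $\overline W(j^2/K)\le\overline W(j^2)$.

For $t>0$, Poisson summation gives

$$\sum_{j\in\mathbb Z}(-1)^j\beta(j)e^{-tj^2}=\sqrt{\pi/t}\ E\sum_{k\in\mathbb Z}\exp\Big(-\frac{(X+\pi+2\pi k)^2}{4t}\Big).\tag{A.2}$$

Take $t=1/K$ and keep only the term $k=0$. As $(2+\pi)^2/4<7$, the second bound follows.

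Since $|X+\pi+2\pi k|\ge\pi-2$, expression (A.2) tends to zero faster than every power of $t$ as $t\downarrow0$. Insert into the definition of $u$ the expansion

$$e^{y(z-1)}=\sum_{i<m}\frac{y^i(z-1)^i}{i!}+\frac{y^m(z-1)^m}{m!}\int_0^1m(1-t)^{m-1}e^{ty(z-1)}dt,\qquad y=j^2/K.$$

All sums over $j$ converge absolutely, because $|\beta(j)|j^{2m}\le(2m)^{2m}|\beta_0(j)|$. Letting $z\uparrow1$ shows that the contribution of each $i<m$ vanishes. The integral is a probability generating function, so the third bound follows from (A.1). ∎

**A.3. Choice of the background activity.** Put $m=\lceil\log(hL)\rceil$. Then $h/m\to\infty$. By Lemma 2, it suffices to achieve $\|u*P^0\|_1\le e^{-m}$ with $K\le C(1+\tau)$.

Under (W2), let $\nu^0$ have mass $1/(2W(1))$ at 1, and put $\lambda=h/(2W(1))$. By (5.2) and $m!\ge(m/e)^m$,

$$\|u*P^0\|_1\le\Big(\frac{16e\,m^3}{K^2\lambda}\Big)^{m/2}\le e^{-m}\qquad\text{for }K=1\vee(16e^3m^3/\lambda)^{1/2}.$$

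Under (W1), put $M=\lfloor(h/(8m))^{1/p}\rfloor$, and let $\nu^0$ be uniform on $\{1,\dots,M\}$ with total mass $M^{-p}/2$. A bin contains on average at least $4m$ of its jumps. It contains fewer than $m$ with probability at most $\exp\{m-4m(1-1/e)\}\le e^{-m}/2$.

The convolution of $z-1$ with the uniform law has norm $2/M$. Conditioning on the number of jumps, and using $\|u\|_1\le1$, we obtain

$$\|u*P^0\|_1\le\tfrac12e^{-m}+\|b\|_1\Big(\frac2M\Big)^m\le\tfrac12e^{-m}+\Big(\frac{8em}{KM}\Big)^m\le e^{-m}$$

for $K=1\vee(16e^2m/M)$.

In both cases $K\le C(1+m^{1+1/p}h^{-1/p})\le C'(1+\tau)$, since $m\le\ell+\log h+1$. Hence $R_n\ge c_0e^{-7K}/4\ge ce^{-C\tau}$. This completes the proofs of Theorem 2(a) and Theorem 1. ∎

## Appendix B: Evaluation of the constant

Throughout this appendix $W(x)=x^s$ with $s\ge2$, $h/\ell\to\infty$, and $\tau=(\ell^3/h)^{1/2}\to\infty$.

**B.1. The obstacle problem.** We use two standard facts of potential theory (Armitage and Gardiner [1]). A bounded continuous $g\ge0$ has a least superharmonic majorant, which is harmonic off the support of $g$. Also, by the Riesz and Herglotz representations, every nonnegative superharmonic function on $\mathbb H$ is a multiple of $\Re\zeta$ plus a potential $\int\mathcal K(\zeta,\xi)\,\omega(d\xi)$. Here $\omega$ is a positive measure on $\overline{\mathbb H}$, and

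$$\mathcal K(\zeta,\xi)=\frac1{2\Re\xi}\log\Big|\frac{\zeta+\bar\xi}{\zeta-\xi}\Big|\quad(\Re\xi>0),\qquad\mathcal K(\zeta,\xi)=\Re\frac1{\zeta-\xi}\quad(\Re\xi=0).$$

Twice the harmonic measure of the segment $[-i,i]$ majorizes $g$, hence also $g^*$. So for $g^*$ the linear term vanishes, and $\omega$ is carried by the closed half-disc $\Delta=\{\xi\in\overline{\mathbb H}:|\xi|\le1\}$.

The kernel $\mathcal K(\zeta,\xi)$ is the average of $\Re(\zeta-\xi')^{-1}$ over the segment $\xi'\in[-\bar\xi,\xi]$. It therefore equals $\Re(1/\zeta)+O(|\zeta|^{-2})$ as $\zeta\to\infty$, uniformly for $\xi\in\Delta$. It follows that $\omega$ is finite, that the limit (3.1) exists with $\omega(\Delta)=4\kappa$, and that

$$g^*(\zeta)=4\kappa\,\Re(1/\zeta)+O(|\zeta|^{-2}).\tag{B.1}$$

By the minimum principle, $g^*$ dominates the Poisson integral of the boundary values $(1-y^2)_+$. This gives $4\kappa\ge4/(3\pi)$.

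In the other direction, $\frac{25}{32}\Re(\zeta+\frac12)^{-1}$ majorizes $g$, so $4\kappa\le25/32$. Indeed, on each half-circle $|\zeta|=y\le1$ this function is monotone in $\Re\zeta$. At the two extremes the claim reduces to $(1-y^2)(y^2+\frac14)\le\frac{25}{64}$ and $(1-y^2)(y+\frac12)\le\frac{25}{32}$, both of which hold.

**B.2. Upper bound.** Let $\mu,\nu,q$ be as in Section 4, with $\eta=\ell^{-10}$ and $r=1-\eta$.

We first transfer the second moment bound from $\nu$ to $\mu$. At the points $r$ and $r^2$ we have $\phi_\nu\to1$. By (4.1) and (4.3), also $\phi_\mu\to1$ and $\psi_\mu-\psi_\nu=O(\delta)$ there. So (4.2) gives

$$D_\mu(r)\le D_\nu(r)+O(\delta)\le(1+o(1))\eta^2.$$

Uniformly in $k$, we have $1-r^k\ge(1-o(1))\,\eta\,(k\wedge\eta^{-1/2})$. Hence $\sum_k(k^2\wedge\eta^{-1})\mu_k\le1+o(1)$, and

$$D_\mu(z)\le(1+o(1))\big(|1-z|^2+4\eta\big)\qquad(|z|\le1).\tag{B.2}$$

The same bound holds for $D_\nu$.

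Next let $0<|z|\le r$ and $y=|z|^2/r^2$. For either measure, Markov's inequality gives $F(x)\le y^{-x}\phi(y)$. Also $\psi(yr^2)\le\psi(y)+\psi(r^2)$, so by (4.2)

$$\phi(y)\le4\phi(|z|^2)=4|\phi(z)|^2e^{hD(z)}.$$

The first inequality in (4.1) now yields

$$|\phi_\mu-\phi_\nu|\le\frac{4\delta}\eta\Big(|\phi_\mu|e^{hD_\mu/2}+|\phi_\nu|e^{hD_\nu/2}\Big)\qquad(|z|\le r),\tag{B.3}$$

where $4\delta/\eta=e^{-\ell/2+o(\ell)}$.

Fix $0<\gamma<1$, and consider the convex set of all $z$ with $|z|\le1$ and $h|1-z|^2\le\gamma\ell$. Since $h\eta\to0$, (B.2) and (B.3) show that at the point $rz$

$$|\phi_\mu-\phi_\nu|\le\chi(z)\big(|\phi_\mu|+|\phi_\nu|\big),\qquad\chi(z)=\tfrac18\exp\{-\tfrac12(\gamma\ell-h|1-z|^2)\}\le\tfrac18.$$

Thus $|\phi_\mu/\phi_\nu-1|\le3\chi(z)$ at that point. By (4.3) and (4.4),

$$|q(rz)|\le3\exp\{-\tfrac12(\gamma\ell-h|1-z|^2)_+\}\qquad\text{for all }|z|\le1.$$

Put $w=\frac12(\gamma\ell/h)^{1/2}$, which tends to zero, and substitute $z=(1-w\zeta)/(1+w\zeta)$ with $\zeta\in\mathbb H$. Then $h|1-z|^2\le\gamma\ell|\zeta|^2$. Unless $q\equiv0$, the function $-2(\gamma\ell)^{-1}\log|q(rz)/3|$ is a superharmonic majorant of $g$, so it dominates $g^*$. On a fixed circle $|z|=\rho\in(0,1)$, relation (B.1) gives

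$$\log|q(rz)|\le-\Big(\gamma^{3/2}\,\frac{1-\rho}{1+\rho}-o(1)\Big)\kappa\tau.$$

By (4.4) and Cauchy's inequality, the same bound holds for $\log|\mu_n-\nu_n|$. The exceptional probability $2/L$ in Lemma 1 is negligible, because $\tau=o(\ell)$. Letting $\gamma\uparrow1$ and $\rho\downarrow0$, we obtain $\log\widetilde R_n\le-(\kappa-o(1))\tau$.

**B.3. A nearly extremal Blaschke product.** Fix $0<\epsilon<1/25$. From here on, constants may depend on $\epsilon$.

**Lemma 4.** *There are $J>0$ and a finite product $B$ of factors $(\zeta-\xi)/(\zeta+\bar\xi)$ with $\xi\in\mathbb H$, having real coefficients, such that*

$$-\log|B(\zeta+\epsilon)|\ge J(1-4\epsilon-|\zeta|^2)_+\qquad(\Re\zeta\ge0),$$

*and $-\log|B(x)|\le J(4\kappa+\epsilon)/x$ for all large real $x$.*

*Proof.* Let $S=\{\Re\zeta\ge\epsilon,\ |\zeta|\le1\}$. The continuous functions $\int(\mathcal K\wedge M)\,d\omega$ increase to $g^*\ge g$ as $M\to\infty$. By compactness, one of them exceeds $g-\epsilon$ on $S$.

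The kernel $\mathcal K\wedge M$ is uniformly continuous on $S\times\Delta$. The strict inequality therefore survives if we approximate $\omega$ by a measure with finitely many atoms $\xi_j\in\mathbb H\cap\Delta$ and total mass below $4\kappa+\epsilon$. For $J$ large, we may take the masses to be $2k_j\Re\xi_j/J$ with integers $k_j\ge0$.

The product with zeros $\xi_j$ of multiplicities $k_j$ has the required behavior at infinity. It satisfies $-\log|B|\ge J(g-\epsilon)$ on $S$, and $|B|\le1$ on $\overline{\mathbb H}$. The first assertion follows, since $|\zeta+\epsilon|^2\le|\zeta|^2+3\epsilon$ for $|\zeta|\le1$. Finally, replace $B(\zeta)$ by $B(\zeta)\overline{B(\bar\zeta)}$ and $J$ by $2J$. ∎

**B.4. Lower bound.** Put

$$\lambda=(1-\epsilon)h,\qquad\ell'=(1+6\epsilon)\ell,\qquad w=\tfrac12(\ell'/\lambda)^{1/2},\qquad m=\lceil\ell'/(2J)\rceil,$$

and define

$$U(z)=B\Big(\epsilon+\frac{1-z}{w(1+z)}\Big)^m.$$

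This real rational function is bounded by 1 on the closed unit disc. By Lemma 4,

$$-\log|U(0)|\le mJ(4\kappa+\epsilon)w=(\kappa+O(\epsilon)+o(1))\tau,\tag{B.4}$$

with an absolute constant in $O(\epsilon)$. Moreover,

$$|U(z)|\le L^{-(1+\epsilon)/2}\,e^{\lambda|1-z|^2/2}\qquad(|z|\le1).\tag{B.5}$$

This is trivial where $\lambda|1-z|^2\ge(1+\epsilon)\ell$. Elsewhere $|1+z|\to2$ uniformly, and Lemma 4 gives $-2\log|U(z)|\ge(1-4\epsilon)\ell'-\lambda|1-z|^2-o(\ell)$. That suffices, since $(1-4\epsilon)(1+6\epsilon)>1+\epsilon$.

We turn $U$ into an admissible perturbation. It is a product of $O(m)$ factors

$$1-\frac{2w(1+z)\Re\xi}{(1-z)+w(\epsilon+\bar\xi)(1+z)},$$

each of modulus at most 1 on the closed disc. The denominator has modulus at least $c|1-z|$, because $|t+w(\epsilon+\bar\xi)|\ge\max(w\epsilon,|t|-Cw)\ge c|t|$ for $\Re t\ge0$. For $j\ge1$, the $j$-th derivative of a factor is thus $O(w|1-z|^{-j-1})$.

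Let $a=\lceil s\rceil+1$. Since $mw\asymp\tau$, Leibniz' rule gives $|U^{(j)}(z)|\le C\tau^j|1-z|^{-2j}$ for $j\le a$. So the derivatives of $G(z)=(1-z)^{2a}U(z)$ up to order $a$ are $O(\tau^a)$ on the closed disc. Put

$$u(z)=c_1\tau^{-a}z^n(1-z)\,G(\varrho z),\qquad\varrho=1-1/h.$$

Parseval's identity gives $\sum k^{2a}u_k^2\le Cc_1^2$. By the Cauchy–Schwarz inequality, $\sum k^s|u_k|\le\epsilon/2$ if the constant $c_1>0$ is small. Also $u(1)=0$ and $u_n=c_1\tau^{-a}U(0)$.

As background we take

$$\nu_k^0=(1-\epsilon)\mathbf 1\{k=1\}+\frac{\vartheta\varrho^k}{hk},\qquad\vartheta=h^{-s}.$$

Then $\sum k^s\nu_k^0=1-\epsilon+O(1/h)$, so the weight condition of Lemma 2 holds. The second term serves to thicken the right tail of the counts. Indeed, $P^0=\pi_\lambda*Q$, where $Q$ is negative binomial with generating function $((1-\varrho)/(1-\varrho z))^\vartheta$. We have $Q(k)\ge(1-\varrho)\vartheta\varrho^k/(k+1)$. Writing $\Lambda$ for the distribution function of $\pi_\lambda$, we get

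$$P^0(x)\ge h^{-s-1}\,\frac{\varrho^x}{x+1}\,\Lambda(x).\tag{B.6}$$

To bound $f=u*P^0$, apply Cauchy's inequality on the circle $|z|=y^{1/2}\varrho^{-3/4}$, where $0<y\le1$. There $|\varrho z|\le\varrho^{1/4}$, so the generating function of $Q$ has modulus at most 4. Furthermore,

$$\tfrac\lambda2|1-\varrho z|^2+\lambda(\Re z-1)=\tfrac\lambda2(|\varrho z|^2-1)+\lambda(1-\varrho)\Re z\le\tfrac\lambda2(y-1)+C.$$

By (B.5),

$$f(x)^2\le CL^{-1-\epsilon}\varrho^{3x/2}\inf_{0<y\le1}y^{-x}e^{\lambda(y-1)}\le CL^{-1-\epsilon}\varrho^{3x/2}\sqrt{x+1}\,\Lambda(x).\tag{B.7}$$

For the last step when $x\le\lambda$, let $y\to x/\lambda$ and compare with $\pi_\lambda(x)$ by Stirling's formula. When $x>\lambda$, take $y=1$ and use $\Lambda(x)\ge\pi_x(x)\ge c/\sqrt x$.

Combining (B.6) and (B.7) gives

$$h^2L\sum_x\frac{f(x)^2}{P^0(x)}\le CL^{-\epsilon}h^{s+3}\sum_x(x+1)^{3/2}\varrho^{x/2}\le CL^{-\epsilon}h^{s+6}\to0,$$

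because $h\le\ell^3$. Lemma 2 and (B.4) now yield $\log R_n\ge-(\kappa+O(\epsilon)+o(1))\tau$. Since $\epsilon$ was arbitrary, this proves Theorem 2(b). ∎
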